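# Range Partitioning for All Heights at Once: Universal Histograms and Their Sampling Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** – We consider range partitioning when the heights are revealed only after the data has been summarized. One histogram must then yield, by merging consecutive bins, a partition with relative error $\epsilon$ for every vector of at most $k$ heights, each at least $\pi\le 1/k$. For $\pi\le1/3$ and $\epsilon\le1/10$, an equi-height histogram needs order $1/(\epsilon\pi)$ bins for this.

We determine the least possible number of bins up to a factor depending only on $k$, for $\epsilon\le1/10$ and $\pi\le\epsilon^{6k}$. For $k=2^d+1$ it is
$$\Theta_k\left(\frac{\log^{d+1}(1/\pi)}{\epsilon^{1+d/2}\log^{d/2}(1/\epsilon)}\right).$$

We then determine how many uniform samples are needed to serve all height vectors simultaneously, with failure probability $\delta$, on every large set of distinct reals. For $k\ge3$, $\epsilon\le1/20$ and $\delta\le1/4$, the answer, up to an absolute constant and over all estimators, is
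$$\frac{1}{\pi\epsilon^2}\left(\min\left\{\log\frac1\pi,\ \log k\cdot\log\frac{\log(1/\pi)}{\epsilon\log k}\right\}+\log\frac1\delta\right).$$
For fixed $k,\epsilon,\delta$ and $\pi\to0$, the direct estimator of Vasudevan and Vojnović is suboptimal for this task by a factor of order $\log(1/\pi)/\log\log(1/\pi)$.

## 1. INTRODUCTION

Parallel data processing systems divide an ordered data set into consecutive ranges and give one range to each task. When machines differ in capacity, the ranges should hold unequal fractions $P=(p_1,\dots,p_k)$ of the data. A partition with actual fractions $q_i$ is an *$\epsilon$-approximation* if $|q_i-p_i|\le\epsilon p_i$ for all $i$.

Vasudevan and Vojnović [12] compare two ways of finding one. The *direct approach* cuts a random sample at the cumulative heights of $P$. The *indirect approach* builds a finer equi-height histogram and merges its bins. They show that $O(\log(nk/\delta)/(\pi\epsilon^2))$ samples suffice for the direct approach, where $n$ is the number of items and $\pi$ is the smallest height. They argue that the indirect approach can cost much more, because its intermediate histogram has many narrow bins.

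**Reusing a histogram.** The intermediate histogram can be built before $P$ is known. This matters when many jobs share a data set, or when the heights follow the current load. Moreover, its bins need not have equal heights. This raises two questions.

> **(Q1)** How few bins can a histogram have if merging them must give an $\epsilon$-approximation for every vector of at most $k$ heights, each at least $\pi$?
>
> **(Q2)** How large must one sample be to serve all these vectors simultaneously?

One might expect the answer to (Q1) to be at least of order $1/\pi$, since a bin of height $\pi$ may be requested anywhere. However, a narrow bin between two wide ones may be moved a long way, because the wide bins absorb the displacement. A histogram therefore needs fine resolution in only a few places. We determine how few.

**Summary of Results.** Let $\epsilon\le1/10$ and $\pi\le1/k$.

- For every $k\ge2$ and $\pi\le\epsilon^{6k}$, we answer (Q1) up to a factor depending only on $k$ (Theorem 3.1). For three heights the answer is $\Theta\big(\log^2(1/\pi)/(\epsilon^{3/2}\sqrt{\log(1/\epsilon)})\big)$. For fixed $k$ and $\epsilon$ it grows as $\log^{\lceil\log_2k\rceil}(1/\pi)$.
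- For all $k\ge3$, with no further restriction on $\pi$, we determine the logarithm of the answer up to an absolute constant factor (Theorem 3.2).
- For $k\ge3$, $\epsilon\le1/20$ and failure probability at most $1/4$, we answer (Q2) for large data sets up to an absolute constant factor (Theorem 4.1). The lower bound covers randomized estimators that use the numerical values of the data. For fixed $k,\epsilon,\delta$ and $\pi\to0$, the indirect approach with a suitable histogram has the optimal order and the direct approach does not.

**Outline of the Paper.** Section 2 reviews related work. Section 3 treats (Q1), Section 4 treats (Q2), and Section 5 concludes. Two proofs appear in the Appendix.

## 2. RELATED WORK

The closest work is [12], which extended the equi-height analysis of Chaudhuri, Motwani and Narasayya [2] to arbitrary heights. Vojnović, Xu and Zhou [13] treat data spread over machines. These papers construct a partition for heights given in advance.

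For all height vectors at once, the best earlier bound that we know follows from Li, Long and Srinivasan [9]; see also Har-Peled and Sharir [7]. It is $O((\log(1/\pi)+\log(1/\delta))/(\pi\epsilon^2))$ samples, and it makes *every* interval of mass at least $\pi$ accurate. We improve on it by using only a sparse family of intervals. For $k=2$, that family comes from the geometric grid familiar from biased quantiles [3]. We know of no earlier study of (Q1) for $k\ge3$.

Two combinatorial problems resemble (Q1). Alon, Bukh and Sudakov [1] study sets containing an exact translate of every $k$-element set, a generalization of difference bases. We borrow from their Theorem 2.1 the device of dividing binary digits unequally between sets. Jurdziński and Lazić [8] and Czerwiński et al. [4] give quasi-polynomial upper and lower bounds for universal ordered trees. Our exponent of $\log(1/\pi)$ parallels their exponent of the tree height, and our lower bound also counts branchings across levels. Describing a point by logarithmically many rounded distances is standard in approximate distance labeling [5, 6]. Our problem combines accuracy within a scale and nesting across scales, and the tight bounds depend on how the two interact.

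The reduction to estimators that use only ranks is a Ramsey argument in the manner of Yao [14] and Moran, Snir and Manber [10]. Yu and Chow [15] prove a related minimax property of invariant estimators.

## 3. UNIVERSAL HISTOGRAMS

Throughout, $k\ge2$, $0<\pi\le1/k$ and $0<\epsilon\le1/10$. Logarithms are natural unless a base is shown. Let $\mathcal P$ be the set of probability vectors with at most $k$ entries, each at least $\pi$. We describe a histogram by the quantiles at which it has separators.

**DEFINITION 3.1.** *An $\epsilon$-realization of $P=(p_1,\dots,p_j)$ is a sequence $0=u_0<\dots<u_j=1$ with $|u_i-u_{i-1}-p_i|\le\epsilon p_i$ for all $i$. A set $U\subset[0,1]$ is universal if it contains an $\epsilon$-realization of every $P\in\mathcal P$. The least size of a universal set is $m=m(k,\pi,\epsilon)$.*

An equi-height histogram with $\lceil1/(\epsilon\pi)\rceil$ bins is universal, by rounding the cumulative heights. Conversely, let $\pi\le1/3$ and consider the vectors $(\lambda,1-\lambda)$ with $\pi\le\lambda\le2\pi$. One point serves an interval of values of $\log\lambda$ of length at most $2.01\epsilon$. Thus every universal set satisfies
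$$|U\cap(0,2.2\pi]|\ge\frac1{3\epsilon}.\tag{1}$$
In particular, an equi-height histogram needs $\Theta(1/(\epsilon\pi))$ bins.

Write
$$L=\log\frac1\pi,\qquad \Phi=\frac L\epsilon,\qquad \Psi=\frac{L}{\sqrt{\epsilon\log(1/\epsilon)}}.$$
Define $f(1)=1$ and, for $r\ge2$,
$$f(r)=\max_{1\le s\le r/2}\ \min\Big\{\Phi f(s),\ \Psi\sqrt{f(s)f(r-s)}\Big\}.\tag{2}$$

**THEOREM 3.1.** *If $k\ge2$, $\epsilon\le1/10$ and $\pi\le\epsilon^{6k}$, then*
$$m(k,\pi,\epsilon)=\Theta_k\big(\Phi f(k-1)\big),$$
*where the constants depend only on $k$.*

We prove this in Sections 3.1 and 3.2. Under its hypotheses $1\le\Psi\le\Phi$, so $f(2)=\Psi$, and $f$ is nondecreasing by induction.

**COROLLARY 3.1.** *Under the same hypotheses, $m=\Theta_k(\Phi\Psi^d)$ for $k=2^d+1$. For any fixed $k$ and $\epsilon$, $m=\Theta(L^{\lceil\log_2k\rceil})$ as $\pi\to0$.*

PROOF. Induction in (2), using $s(r-s)\le r^2/4$, gives
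$$\Psi^{\lfloor\log_2r\rfloor}\le f(r)\le\min\{\Psi^{\log_2r},\ \Phi^{\lfloor\log_2r\rfloor}\}.$$
Both claims follow, since $1+\lfloor\log_2(k-1)\rfloor=\lceil\log_2k\rceil$. □

**Table 1: Order of $m$ under the hypotheses of Theorem 3.1.**

| $k$ | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|
| $m$ | $\Phi$ | $\Phi\Psi$ | $\Phi\min\{\Phi,\Psi^{3/2}\}$ | $\Phi\Psi^2$ | $\Phi\Psi^3$ |

Both halves of the proof use the following notion. A *pattern with $r$ points* is a sequence $A=(a_1,\dots,a_{r-1})$ of numbers at least $\pi$. Its *length* is $\|A\|=\sum a_i$. The empty sequence has one point.

### 3.1 The Construction

Constants in this subsection depend on $k$. All patterns here have at most $k$ points and length at most 1. A *copy* of $A$ is an increasing sequence whose $i$-th difference lies in $[(1-\epsilon/k)a_i,a_i]$. A copy is *centred* if its first point is at most 0 and its last point is at least 0.

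**Floating-point shifts.** Let $b=\lceil\log_2(2k^2/\epsilon)\rceil$ and $J=b+\lceil\log_2(1/\pi)\rceil$. Define
$$F=\{c2^{-j}:\ c,j\in\mathbb Z,\ 0\le c<2^b,\ 0\le j\le J\}.$$
Then $J=O(L)$ and $|F|=O(\Phi)$. Truncating any $y^*\in[\pi,1]$ to its $b$ leading bits gives $y\in F$ with $0\le y^*-y\le\epsilon y^*/k^2$.

**LEMMA 3.1.** *For each integer $0\le w\le2b/3$ there are sets $F_w',F_w''$ of nonnegative numbers with $F\subset F'_w+F''_w$ and*
$$|F'_w|=O(2^w\Psi^2/\Phi),\qquad|F''_w|=O(2^{-w}\Phi).$$

PROOF. The bits of $c2^{-j}$ have exponents $-j,\dots,-j+b-1$. Let $q$ be the least multiple of $\lceil b/3\rceil$ that is at least $-j$. The exponents $q,\dots,q+w-1$ lie in this range. Put the number formed by those bits in $F_w'$ and the remainder in $F_w''$.

There are at most $3J/b+1=O(L/\log(1/\epsilon))=O(\Psi^2/\Phi)$ values of $q$, which bounds $|F_w'|$. For each $j$ there are at most $2^{b-w}$ remainders, which bounds $|F_w''|$. □

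**Gluing.** Write a nonempty pattern as $A=(A',a,A'')$, where $a$ is a largest entry. Suppose $v'$ and $v''$ are centred copies of $A'$ and $A''$. Put
$$y^*=\max v'+a-\min v''.$$
Then $a\le y^*\le\|A\|\le\min\{1,ka\}$. Its truncation $y\in F$ therefore satisfies $0\le y^*-y\le\epsilon a/k$.

Take *any* decomposition $y=y'+y''$ with $y',y''\ge0$. The sequence $v'-y'$ followed by $v''+y''$ has middle gap $a-(y^*-y)$. It is thus a centred copy of $A$.

**The recursion.** We build nested sets $V_1\subset\dots\subset V_{k-1}$ with $|V_r|=O(f(r))$, such that $V_r$ contains a centred copy of every pattern with at most $r$ points. Start with $V_1=\{0\}$. Consider patterns whose parts $A',A''$ have $s$ and $r-s$ points, in either order, where $s\le r/2$.

Suppose first that $\Phi f(s)\le\Psi\sqrt{f(s)f(r-s)}$. Give the whole shift $y$ to the part with $s$ points. The copy lies in $V_{r-s}\cup(V_s\pm F)$, which has size $O(f(r-s)+\Phi f(s))=O(f(r))$.

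Otherwise, the number $\zeta=(\Phi/\Psi)\sqrt{f(s)/f(r-s)}$ satisfies
$$1<\zeta\le\sqrt{\log(1/\epsilon)/\epsilon}\le(2/\epsilon)^{2/3}\le2^{2b/3}.$$
Split $y$ by Lemma 3.1 with $w=\lfloor\log_2\zeta\rfloor$, so that the copy lies in $(V_{r-s}\pm F_w')\cup(V_s\pm F_w'')$. Both sets have size $O(\Psi\sqrt{f(s)f(r-s)})=O(f(r))$.

Let $V_r$ be the union of $V_{r-1}$ and these sets over all $s$.

**Fixing the endpoints.** Every pattern with at most $k$ points has a copy in $F+V_{k-1}$ that starts at 0. This follows by induction from gluing: take $v'$ starting at 0, $v''\subset V_{k-1}$ and $y'=0$.

Given $P\in\mathcal P$, remove a largest entry $p\ge1/k$. Copy the entries on its left starting from 0. Copy the entries on its right backwards from 1. The gap that remains lies in $[p,p+\epsilon/k]\subset[p,(1+\epsilon)p]$. Hence the points of $F+V_{k-1}$ and $1-(F+V_{k-1})$ in $[0,1]$ form a universal set of size $O(\Phi f(k-1))$. This proves the upper bound in Theorem 3.1.

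### 3.2 The Lower Bound

A *scheme* chooses one $\epsilon$-realization for each $P\in\mathcal P$. Fix a scheme. An *occurrence* of a pattern $A$ is a run of consecutive points in a chosen realization whose prescribed heights are exactly $A$.

**DEFINITION 3.2.** *A pattern $A$ is $(\nu,\rho)$-rare if $\|A\|\le\rho$ and there are at most $\nu$ closed intervals of length $\rho$ such that every occurrence of $A$ lies in one of them.*

This property survives increasing $\nu$ or $\rho$. We show that two rare patterns can be joined into a rarer one, and that no short pattern with fewer than $k$ points can be too rare. Put $\eta=\epsilon/\log(1/\epsilon)$.

**LEMMA 3.2.** *Let $\rho\ge\pi$ and let $h\ge1$ be an integer. Suppose that $A$ is $(\alpha,\rho)$-rare and $B$ is $(\beta,\rho)$-rare, with $\alpha\le\beta$. Then for some $\lambda\ge\rho$ the pattern $(A,\lambda,B)$ is $(\gamma,\rho\epsilon^{-3h})$-rare, where*
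$$\gamma=\frac{170}{h}\max\big\{\eta\beta,\ \sqrt{\eta\alpha\beta}\big\}.$$

PROOF. Let $S$ be the set of left endpoints of the intervals for $A$. Let $W$ be the union of $S$ and the corresponding set for $B$. Thus $|S|\le\alpha$ and $|W|\le2\beta$.

Put $\rho_l=\rho\epsilon^{-3l}$. For $1\le l\le h$, the *windows of level $l$* are the intervals $[i\rho_l/2,\ i\rho_l/2+\rho_l)$, $i\in\mathbb Z$. For such a window $I$ and a finite set $Z$, define
$$w_I(Z)=\sum_g\min\{1,g/\rho_{l-1}\},$$
where $g$ runs over the gaps between consecutive points of $Z\cap I$. These weights have two properties.

(a) The set $Z\cap I$ can be covered by at most $1+w_I(Z)$ intervals of length $\rho_{l-1}$. Indeed, cover it greedily from the left. The gaps between two successive starting points contribute at least 1 to $w_I(Z)$.

(b) Summed over all windows of all levels, $\sum_Iw_I(Z)\le5|Z|$. A gap $g$ lies in at most two windows per level, and only at levels with $\rho_l>g$. Its total contribution is at most $2(1+1+\epsilon^3+\epsilon^6+\cdots)\le5$.

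Choose $l$ uniformly from $\{1,\dots,h\}$. Then choose $\lambda\in[\rho_{l-1}/\epsilon,\ \rho_{l-1}/\epsilon^2]$ with $\log\lambda$ uniform. Call a window $I$ of level $l$ *hit* if there are $s\in S\cap I$ and $s'\in W\cap I$ with $|s'-s-\lambda|\le2\epsilon\lambda$.

An occurrence of $(A,\lambda,B)$ has its first part in some $[s,s+\rho]$ with $s\in S$, and its last part in some $[s',s'+\rho]$ with $s'\in W$. Here $|s'-s-\lambda|\le\epsilon\lambda+\rho\le2\epsilon\lambda$. The interval $[s,s'+\rho]$ has length at most $(1+3\epsilon)\lambda\le\rho_l/2$, so it lies in a window of level $l$. Thus every occurrence lies in a hit window. Also $\|(A,\lambda,B)\|\le2\rho+\epsilon\rho_l\le\rho_l$.

Condition on $l$, and consider a window $I$ that can be hit. It contains two points of $W$ more than $\rho_{l-1}$ apart, so $w_I(W)\ge1$. Cover $S\cap I$ and $W\cap I$ as in (a), and take the differences between the starting points of the two covers. There are at most $2(1+w_I(S))w_I(W)$ differences, and a hit requires one of them to be within $3\epsilon\lambda$ of $\lambda$. For a given difference this has probability at most
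$$\frac{\log((1+3\epsilon)/(1-3\epsilon))}{\log(1/\epsilon)}\le7\eta.$$
Using $\min\{1,x\}\le\sqrt x$, we obtain
$$\Pr(I\text{ is hit}\mid l)\le14\eta\,w_I(W)+\sqrt{14\eta\,w_I(S)w_I(W)}.$$
By (b) and the Cauchy–Schwarz inequality, the expected number of hit windows is at most
$$\frac{140\eta\beta+\sqrt{700\eta\alpha\beta}}{h}\le\gamma.$$
Some choice of $l$ and $\lambda$ has at most this many. □

**LEMMA 3.3.** *If $A$ has at most $k-1$ points and is $(\nu,\rho)$-rare, where $\pi\le\rho\le\epsilon/2$, then*
$$\nu\ge\frac1{5\epsilon}\log\frac{\epsilon}{2\rho}.$$

PROOF. For every $\lambda\in[\rho/\epsilon,1/2]$, the vector $(\lambda,A,1-\lambda-\|A\|)$ belongs to $\mathcal P$. So some occurrence of $A$ starts within $\epsilon\lambda$ of $\lambda$. The left endpoint $s$ of its covering interval satisfies $|s-\lambda|\le2\epsilon\lambda$. For a given $s$, this confines $\log\lambda$ to an interval of length at most $5\epsilon$. □

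PROOF OF THE LOWER BOUND IN THEOREM 3.1. Take a scheme inside a universal set of size $m$, and let $h=\lfloor L/(6k\log(1/\epsilon))\rfloor\ge1$. Then $\eta/h\le12k/\Phi$ and $\sqrt\eta/h\le12k/\Psi$.

We claim that for each $r\le k-1$ some pattern with $r$ points is
$$\big(O_k(m/f(r)),\ \pi\epsilon^{-3h(r-1)}\big)\text{-rare}.$$
The empty pattern proves the case $r=1$. For $r\ge2$, let $s$ attain the maximum in (2). Apply Lemma 3.2 to the patterns with $r-s$ and $s$ points, using $\rho=\pi\epsilon^{-3h(r-2)}$ and a common constant in the two bounds. It gives
$$\gamma=O_k\left(\max\left\{\frac m{\Phi f(s)},\ \frac m{\Psi\sqrt{f(s)f(r-s)}}\right\}\right)=O_k\left(\frac m{f(r)}\right),$$
which proves the claim.

For $r=k-1$ the interval length is at most $\sqrt\pi$. Since $\log(\epsilon/(2\sqrt\pi))\ge L/3$, Lemma 3.3 with $\rho=\sqrt\pi$ yields $m/f(k-1)=\Omega_k(\Phi)$. □

### 3.3 An Arbitrary Number of Bins

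From now on all constants are absolute. Define
$$\Lambda=\min\left\{L,\ \log k\cdot\log\frac{L}{\epsilon\log k}\right\}.$$
Note that $L/(\epsilon\log k)\ge1/\epsilon\ge10$.

**THEOREM 3.2.** *If $k\ge3$, $\pi\le1/k$ and $\epsilon\le1/10$, then*
$$\log m(k,\pi,\epsilon)=\Theta\big(\Lambda+\log(1/\epsilon)\big).$$

The upper bound is proved in the Appendix. The lower bound follows from (1) and the next lemma, which we also need in Section 4.

**LEMMA 3.4.** *Let $k\ge3$. In any scheme, let $M$ be the largest number of pairwise disjoint intervals $(u_{i-1},u_i]$, taken from any of the realizations, whose prescribed height is exactly $\pi$. Then $\log M=\Omega(\Lambda)$.*

PROOF. Let $D=\lfloor\log_2(k-1)\rfloor=\Theta(\log k)$. The vector with $k-1$ entries $\pi$, followed by the remainder, shows that $M\ge k-1\ge2^D$. If $L\le6D\log10$, this proves the lemma.

Otherwise put
$$\epsilon'=\max\{\epsilon,e^{-L/(6D)}\}\le\frac1{10},\qquad h=\left\lfloor\frac{L}{6D\log(1/\epsilon')}\right\rfloor\ge1.$$
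The scheme also has accuracy $\epsilon'$. Let $\eta'=\epsilon'/\log(1/\epsilon')$ and $\theta=170\sqrt{\eta'}/h$.

Every interval of prescribed height $\pi$ has length at most $1.1\pi$ and meets a member of a largest disjoint family. So the two-point pattern $(\pi)$ is $(M,4\pi)$-rare.

Apply Lemma 3.2 a total of $D-1$ times, each time joining the current pattern to itself. The result has $2^D\le k-1$ points and is $(M\theta^{D-1},\rho)$-rare. Since $\pi\le(\epsilon')^{6hD}$,
$$\rho=4\pi(\epsilon')^{-3h(D-1)}\le4(\epsilon')^{6h}.$$
Thus $\epsilon'/(2\rho)\ge(\epsilon')^{-4h}$, and Lemma 3.3 gives $M\theta^{D-1}\ge4h/(5\eta')\ge1/\theta$. Together with $D=O(\log M)$, this implies
$$D\log(h/\sqrt{\eta'})=O(\log M).$$

If $\epsilon'>\epsilon$, the left side is at least $(D/2)\log(1/\epsilon')=L/12$. If $\epsilon'=\epsilon$, then $h/\sqrt\eta\ge\sqrt{h/\eta}\ge\sqrt{L/(12D\epsilon)}$. The left side is then at least $(D/2)\log(L/(\epsilon\log k))-O(D)$. In both cases $\Lambda=O(\log M)$. □

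## 4. SAMPLING FOR ALL HEIGHTS AT ONCE

Let $X=\{x_1<\dots<x_n\}$ be a set of reals. An *estimator* receives $n$ and $t$ uniform samples from $X$, drawn with replacement. It may use randomness. For each $P\in\mathcal P$ it outputs a nondecreasing list of separators, the first being $-\infty$ and the last $+\infty$. The separators need not be sample values.

**DEFINITION 4.1.** *An estimator is $\delta$-universal if, for every $X$ with $n\ge100/(\epsilon\pi)$, with probability at least $1-\delta$ all its outputs are $\epsilon$-approximations.*

The *direct estimator* of [12] uses the $\lceil t(p_1+\dots+p_i)\rceil$-th smallest sample as its $i$-th inner separator.

**THEOREM 4.1.** *Let $k\ge3$, $\pi\le1/k$, $\epsilon\le1/20$ and $0<\delta\le1/4$. The least sample size of a $\delta$-universal estimator is*
$$\Theta\left(\frac{\Lambda+\log(1/\delta)}{\pi\epsilon^2}\right).$$
*The least sample size for which the direct estimator is $\delta$-universal is*
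$$\Theta\left(\frac{L+\log(1/\delta)}{\pi\epsilon^2}\right).$$

For the proof, generate the samples as $x_{\lceil n\xi\rceil}$ from independent uniform variables $\xi$ on $(0,1)$. Let $\xi_{(1)}<\dots<\xi_{(t)}$ be their order statistics, and put $\xi_{(0)}=0$ and $\xi_{(t+1)}=1$. The samples of rank $0$ and $t+1$ are $-\infty$ and $+\infty$ by convention. The fraction of $X$ at or below the sample of rank $i$ is then within $1/n$ of $\xi_{(i)}$.

### 4.1 The Upper Bounds

**The indirect estimator.** Take a smallest universal set $U$ for accuracy $\epsilon/4$. Represent $u\in U$ by the sample of rank $\lfloor u(t+1)\rfloor$. Answer each $P$ using its realization in $U$.

Consider $u<v$ in $U$ with $v-u\ge\pi/2$. The corresponding difference of order statistics has the law of $\xi_{(a)}$, where $|a-(v-u)t|\le2$. For $0\le y<1$,
$$\Pr(\xi_{(a)}\le y)=\Pr(\mathrm{Bin}(t,y)\ge a).\tag{3}$$
Suppose $\epsilon\pi t$ exceeds a suitable constant. By Chernoff's bound, the difference is within $\epsilon(v-u)/2$ of $v-u$, except with probability $2e^{-\Omega(\epsilon^2\pi t)}$.

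If this holds for all such pairs, every bin of prescribed height $p$ has error at most
$$\frac{\epsilon p}4+\frac\epsilon2\Big(1+\frac\epsilon4\Big)p+\frac2n\le\epsilon p.$$
A union bound shows that $t=O(\log(|U|/\delta)/(\pi\epsilon^2))$ suffices. If $\Lambda<L$, then $\Lambda\ge\log(1/\epsilon)$, and Theorem 3.2 gives $\log|U|=O(\Lambda)$.

**The direct estimator.** We use the following case of the theorem of [9]; see also [7, Theorem 2.11]. Take $t\ge C(L+\log(1/\delta))/(\pi\epsilon^2)$ uniform points in $[0,1]$, where $C$ is a suitable absolute constant. With probability at least $1-\delta$, every subinterval, with length $q$ and sample fraction $\hat q$, satisfies
$$|q-\hat q|\le(\epsilon/4)\max\{q,\pi\}.$$
For a bin of the direct estimator, $|\hat q-p|\le1/t$. Hence $|q-p|\le\epsilon p/2$, and passing to $X$ adds at most $2/n$. This proves the second upper bound, and also the first when $\Lambda=L$.

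### 4.2 The Lower Bounds

Let $\mathcal F\subset\mathcal P$ be finite. A *rank rule* assigns to each $P=(p_1,\dots,p_j)\in\mathcal F$ fixed integers $0=\kappa_0\le\dots\le\kappa_j=t+1$. It *succeeds* if, for every $P\in\mathcal F$, the points $\xi_{(\kappa_i)}$ form an $\epsilon$-realization of $P$. The following lemma is proved in the Appendix.

**LEMMA 4.1.** *If a $\delta$-universal estimator uses $t$ samples, then for every finite $\mathcal F\subset\mathcal P$ some rank rule with $t$ samples succeeds with probability at least $1-\delta$.*

It remains to analyze rank rules.

**LEMMA 4.2.** *Under the hypotheses of Theorem 4.1, suppose that $(\pi,1-\pi)\in\mathcal F$ and that a rank rule succeeds with probability at least $1-\delta$. Then*
$$t\ge\frac{\log(1/\delta)}{52\pi\epsilon^2}.\tag{4}$$
*If also $\pi\le1/200$ and the rule assigns $M\ge2$ pairwise disjoint index intervals $(\kappa_{i-1},\kappa_i]$ to bins of height $\pi$, then*
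$$t+1\ge\frac{\log M}{72\pi\epsilon^2}.\tag{5}$$

PROOF. We use the Bretagnolle–Huber inequality [11, Lemma 2.6]: for probability measures $Q_1,Q_2$ and any event $E$,
$$Q_1(E)+Q_2(E^c)\ge\tfrac12e^{-\mathrm{KL}(Q_1\|Q_2)}.$$

Let $a$ be the inner rank assigned to $(\pi,1-\pi)$, and put $y_\pm=(1\pm2\epsilon)\pi$. By (3),
$$\delta\ge\Pr(\mathrm{Bin}(t,y_-)\ge a)+\Pr(\mathrm{Bin}(t,y_+)<a).$$
The divergence between these binomial laws is at most $t(y_+-y_-)^2/(y_+(1-y_+))\le26\epsilon^2\pi t$. Since $\delta\le1/4$, this gives (4).

For (5), write the $t+1$ spacings as $E_i/G$, where the $E_i$ are independent standard exponentials and $G=\sum E_i$. By (4), $t\ge4/\epsilon^2$. Chebyshev's inequality then gives $|G/(t+1)-1|\le\epsilon$ with probability at least $3/4$.

Put $z_\pm=(1\pm3\epsilon)\pi(t+1)$. With probability at least $1/2$, the rule succeeds and the bound on $G$ holds. In that event, the sum of the $E_i$ over each of the $M$ index intervals lies in $(z_-,z_+]$.

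These $M$ sums are independent. A sum of $a$ terms misses $(z_-,z_+]$ with probability
$$\Pr(\mathrm{Poi}(z_-)\ge a)+\Pr(\mathrm{Poi}(z_+)<a)\ge\tfrac12e^{-36\epsilon^2\pi(t+1)},$$
because the divergence between these Poisson laws is at most $(z_+-z_-)^2/z_+$. It follows that $Me^{-36\epsilon^2\pi(t+1)}\le2\log2\le\sqrt M$, which is (5). □

PROOF OF THE LOWER BOUNDS IN THEOREM 4.1. By compactness, choose a finite $\mathcal F\subset\mathcal P$ that contains $(\pi,1-\pi)$ and has the following property. Each $P\in\mathcal P$ has a representative $P'\in\mathcal F$ with the same number of entries, with $|p_i'-p_i|\le\epsilon\pi/2$ for all $i$, and with $p_i'=\pi$ whenever $p_i=\pi$.

Lemma 4.1 supplies a rank rule for $\mathcal F$. If $\pi>1/200$, then $\Lambda\le L=O(1)$ and (4) suffices.

Otherwise, fix one outcome of the $\xi$'s on which the rule succeeds. Give each $P\in\mathcal P$ the realization of its representative. This is a scheme of accuracy $2\epsilon\le1/10$. Doubling $\epsilon$ changes $\Lambda$ by at most a factor of two. By Lemma 3.4, the scheme has $M\ge2$ disjoint bins of prescribed height $\pi$, with $\log M=\Omega(\Lambda)$. They correspond to $M$ disjoint index intervals of the rule, so (4) and (5) give the first lower bound.

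For the direct estimator, letting $n\to\infty$ shows that its own ranks satisfy the conclusion of Lemma 4.1. Add to $\mathcal F$ the vectors
$$(i\pi,\ \pi,\ 1-(i+1)\pi),\qquad 1\le i\le\lfloor1/\pi\rfloor-2.$$
Their middle bins have disjoint index intervals. For $\pi\le1/200$, Lemma 4.2 applies with $\log M\ge L/2$. For larger $\pi$, (4) again suffices. □

### 4.3 Comparison of the Two Approaches

**REMARK 4.1.** For fixed $k\ge3$, $\epsilon\le1/20$ and $\delta\le1/4$, as $\pi\to0$, the direct estimator needs order $\pi^{-1}\log(1/\pi)$ samples to serve all height vectors. The indirect estimator needs order $\pi^{-1}\log\log(1/\pi)$, and no estimator improves on that order.

**REMARK 4.2.** For a single $P$ chosen independently of the sample, the union bound in Section 4.1 involves at most $k$ pairs. The indirect estimator then needs only $O(\log(k/\delta)/(\pi\epsilon^2))$ samples, whichever universal set of accuracy $\epsilon/4$ it uses. The penalty computed in [12, Section 3.1] comes from requiring every intermediate bin to be accurate. Only the merged bins need to be.

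## 5. CONCLUSION

For a fixed number of tasks and fixed accuracy, the indirect approach needs only polylogarithmically many bins in $1/\pi$, and we determined their number up to a factor depending on $k$. The same structure governs the cost of reusing one sample for all heights.

The constants in Theorem 3.1 are not optimized, and for unrestricted $k$ we determine only the order of $\log m$. The sampling lower bound for general estimators uses data from a very large domain. We leave open whether it holds for short integer keys.

## APPENDIX

### Proof of the Upper Bound in Theorem 3.2

The equi-height histogram gives $\log m=O(L+\log(1/\epsilon))$. It remains to prove
$$\log m=O\left(\log k\cdot\log\frac{L}{\epsilon\log k}\right).\tag{6}$$
Let $d=\lceil\log_2k\rceil$, $R=\lceil4/\epsilon\rceil$ and $z(x)=\log_R(1/x)$. We realize every $P$ by numbers with $O(d)$ nonzero signed digits in base $R$. Digit position $i$ has weight $R^{-i}$.

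**Placing the separators.** A *block* is a run of bins whose two ends have been placed. If its prescribed length is $\ell$ and its actual length is $\ell+e$, its *slack* is $\sigma=\epsilon\ell-|e|$. We begin with the block of all bins, which has ends 0 and 1 and slack $\epsilon$.

Split a block with positive slack and at least two bins into two parts whose numbers of bins differ by at most one. Let their prescribed lengths be $\ell_1\le\ell_2$, and put $g=\min\{\sigma,\epsilon\ell_1\}/2$. We give the shorter part actual length $y=\ell_1+e_1$, subject to
$$|e_1|\le\epsilon\ell_1-g,\qquad|e-e_1|\le\epsilon\ell_2-\sigma/4.$$
These conditions define two intervals for $e_1$, with radii at least $g$ and $\sigma/4$. The sum of the radii exceeds the distance $|e|$ between the centres by $3\sigma/4-g\ge g/2$. Their intersection therefore has length at least $g/2$.

We may thus choose $y$ to be a multiple of $R^{-\lceil z(g/2)\rceil}$. Its nonzero digits then have positions in
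$$K=\big[z(\ell_1)-1,\ \max\{z(\sigma),z(\ell_1)\}+2\big].$$
Each part, with prescribed length $\ell'$ and slack $\sigma'$, satisfies $\sigma'\ge\min\{\sigma,\epsilon\ell'\}/4>0$. Hence
$$z(\sigma')\le\max\{z(\sigma),z(\ell')\}+1.\tag{7}$$
After at most $d$ levels of splitting, all blocks are single bins with positive slack. We have an $\epsilon$-realization.

**Counting digits.** A new separator is an end of its block plus or minus $y$. So each separator equals 0 or 1, plus a signed sum of some of the numbers $y$ along a chain of at most $d$ nested blocks starting at the root.

For a block in this chain, let $H=[z(\ell)-1,z(\sigma)+2]$. The first $H$ has length at most 4. By (7), each later $H$ either has length at most 4 or lies in the preceding $H$ extended by 1 to the right. Their union thus has measure at most $4d$.

Each $K$ either has length 3 or lies in its block's $H$. Hence the union of the $K$'s has measure at most $7d$. It has at most $d$ components, so it contains at most $8d$ integers.

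Consider a component that contains the integers $i_1,\dots,i_2$ and $v$ of the intervals $K$. The signed sum belonging to it is a multiple of $R^{-i_2}$, with absolute value less than $vR^{1-i_1}\le R^{v+1-i_1}$. That sum has at most $(i_2-i_1+1)+v$ nonzero digits.

Every separator is therefore a sum of at most $9d+1\le10d$ terms $cR^{-i}$, with integers $c,i$ and $|c|<R$. By (7) and $\ell'\ge\pi$, all positions satisfy $-d-1\le i\le L+d+2$. Since $d=O(L)$, the terms come from a fixed set of $N=O(L/\epsilon)$ numbers. The number of such sums is at most
$$\binom{N+10d}{10d}\le\left(3+\frac{3N}{10d}\right)^{10d}.$$
This proves (6). □

### Proof of Lemma 4.1

Let $N$ be the total number of separators output for the vectors in $\mathcal F$. Keep $t$ and $\mathcal F$ fixed, and take $n$ large.

For positive integers $z_0<y_1<z_1<\dots<y_t<z_t$, run the estimator with data size $n$ on $y_1,\dots,y_t$ in uniformly random order. For each separator, record how many of the $z$'s are at or below it. The record has a probability law on the finite set $\{0,\dots,t+1\}^N$.

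Partition these laws into finitely many classes of total variation diameter at most $1/n$. By Ramsey's theorem, there is a set $X$ of $n$ integers all of whose $(2t+1)$-element subsets give laws in one class. Fix one of these laws and call it $\mu$.

Now sample from $X$. With probability $1-o(1)$, the samples are distinct and each of the $t+1$ gaps they create contains an element of $X$. Condition on order statistics $\xi_{(1)},\dots,\xi_{(t)}$ for which this holds. The order in which the samples arrive is still uniform.

For the same run of the estimator, form two records. The record $\kappa$ uses the smallest element of each gap as its $z$, and $\kappa'$ uses the largest. Then $\kappa\ge\kappa'$ coordinatewise, and their laws are within $1/n$ of each other. Therefore
$$\Pr(\kappa\ne\kappa')\le\sum_{a=1}^N\mathrm E(\kappa_a-\kappa'_a)\le\frac{N(t+1)}n.$$

Suppose both records give a separator the value $i$. It then lies at or above all elements of the first $i$ gaps and below all elements of the others. The fraction of $X$ at or below it is therefore within $2/n$ of $\xi_{(i)}$. This includes the cases $i=0$ and $i=t+1$.

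The conditional law of $\kappa$ is within $1/n$ of $\mu$. Replace $\kappa$ by a draw from $\mu$ independent of the $\xi$'s. With probability at least $1-\delta-o(1)$, every bin of every $P\in\mathcal F$ then satisfies
$$|\xi_{(\kappa_i)}-\xi_{(\kappa_{i-1})}-p_i|\le\epsilon p_i+4/n,$$
where $\kappa_i$ is the entry for the $i$-th separator of $P$. By averaging, some fixed rank rule has this property.

There are finitely many rank rules, so one of them works for infinitely many $n$. As $n\to\infty$, the displayed events decrease to the event that this rule succeeds. Its probability is therefore at least $1-\delta$. □
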